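# Deciding Inside the Batch: Optimal Risk and Iteration Complexity of Batch Size Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026a) found the best predetermined batch size schedule for one-pass SGD with a constant learning rate in power-law regression. With $D$ samples, source exponent $s$ and capacity exponent $\beta$, it has risk $D^{-s}$ on hard tasks, and it reaches the minimax rate on easy tasks in $D^{\beta/(1+s\beta)}$ steps. We solve the problem for discrete SGD over all data-dependent batch size rules, under joint limits on data, steps and minimal batch size. Choosing each batch size from earlier batches gains at most a constant factor. Allowing a batch to influence its own size improves both conclusions polynomially, although the update is unchanged and no sample is discarded or used in two updates. On hard tasks the optimal risk becomes $D^{-\min\{2s/(2-s),\,s\beta/(1+s\beta)\}}$. On every easy task the minimax rate is reached in polynomially fewer steps. The upper and lower bounds match up to constants, apart from a narrow transition window in the minimal batch size when $s\ge2$. We also determine the optimal risk of predetermined schedules with any given number of stages.

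## 1 Introduction

A batch size schedule (BSS) decides how a fixed supply of data is divided among gradient steps. Small batches give many noisy steps, and large batches give few accurate ones. The schedule therefore affects both the final loss and the serial running time.

Wang et al. (2026a, Theorem 3.1) optimized this choice under the functional scaling law (FSL) of Li et al. (2025). For $s>1-1/\beta$, their schedule attains the minimax rate $D^{-s\beta/(1+s\beta)}$ in about $D^{\beta/(1+s\beta)}$ steps. For $s\le1-1/\beta$, it attains $D^{-s}$ in about $D$ steps.

That schedule is fixed before training. Many batch size rules instead react to the data, and some enlarge a batch after inspecting its gradients. We determine how much such rules can achieve.

- **Optimal risk over all batch size rules.** We find the minimax risk as a function of the data budget, the step budget and the minimal batch size (Theorem 3.1). For $s<1-1/\beta$ it beats $D^{-s}$ polynomially, and the range of $s$ where the minimax rate is unattainable shrinks by one third. For $s\ge1-1/\beta$ the required number of steps drops polynomially.
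- **The steering effect.** One inner product test per step, which either closes the batch or doubles it, gives the gradient a useful bias. We show that the bias of any rule must be paid for with noise. This yields matching lower bounds.
- **Optimal risk with $m$ stages.** For predetermined schedules, a limit of $m$ stages replaces $\beta$ by $\beta(1-(1-1/\beta)^m)$ in the statistical rate (Theorem 3.3). On easy tasks, $\Theta(\log\log D)$ stages are necessary and sufficient for the minimax rate.

### 1.1 Related Work

**Predetermined schedules.** Li et al. (2026) and Bordelon and Mori (2026) optimize schedules in power-law models. Chen et al. (2026) prove discrete risk laws and a square-root allocation rule for deterministic batch sizes. Wang, Liu and Chen (2026) treat joint learning rate and batch size schedules. We do not claim novelty for Proposition 2.2 or for the predetermined case of Theorem 3.1(i).

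**Adaptive batch sizes.** The norm test (Byrd et al., 2012) and the inner product test (Bollapragada et al., 2018) choose sample sizes from observed gradients. Stopping is known to bias a sample mean (Chow and Robbins, 1965; Shin et al., 2019), and arXiv:2612.28818 studies this bias as a defect of in-step stopping rules. The closest minimax result is that of Shen and Li (2026). For quadratics with additive noise in arbitrary dimension, they show that feedback does no better than randomized plans fixed in advance. Under a power-law spectrum, we find that the answer depends on whether the rule may inspect the current batch.

**Other ways to accelerate SGD.** Multiple passes (Pillaud-Vivien et al., 2018) and momentum (Ferbach et al., 2025; Wang et al., 2026b) improve scaling by changing the algorithm. We keep the update fixed and make no claim to outperform those methods.

**Borrowed ideas.** Guiding a gradient learner toward a target through its data is the idea of iterative machine teaching (Liu et al., 2017; Lessard et al., 2019). There the teacher knows the target and picks the examples. Our rule estimates the target and picks only where batches end. It combines a Riccati recursion (Kalman, 1960) with a greedy choice against a quadratic potential, as in vector balancing (Spencer, 1977). The grid in Theorem 3.3 adapts those used for batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

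## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on the parameters $s,\beta,\sigma,\kappa,\eta$ defined below. The letters $c,C$ denote such positive constants. For a positive semidefinite operator $M$, let $\|u\|_M^2=\langle u,Mu\rangle$. We write
$$\gamma=1-1/\beta,\qquad R_D=D^{-s\beta/(1+s\beta)}.$$

### 2.1 Linear Regression in Feature Space

The samples $(x,y)$ form an i.i.d. stream. The features satisfy $x\sim\mathcal N(0,H)$ in $\ell^2$, and $y=\langle x,\theta^\star\rangle+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Let $\lambda_j$ be the eigenvalues of $H$, and let $\theta_j^\star$ be the target's coordinates in the eigenbasis.

**Assumption 2.1 (Power laws).** For some $\beta>1$, $s>0$ and $\kappa\ge1$, and for all $j\ge1$,
$$\kappa^{-1}\le j^{\beta}\lambda_j\le\kappa,\qquad \kappa^{-1}\le j^{1+s\beta}\lambda_j(\theta_j^\star)^2\le\kappa .$$

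This is the infinite-dimensional model of Wang et al. (2026a). The target need not lie in $\ell^2$, but $\|\theta^\star\|_H\lesssim1$.

**One-pass SGD.** A *rule* cuts the stream into consecutive batches of sizes $B_0,\dots,B_{T-1}$. Starting from $\theta_0=0$,
$$\theta_{k+1}=\theta_k-\eta g_k,\qquad g_k=\frac1{B_k}\sum_{i=1}^{B_k}r_{k,i}x_{k,i},\qquad r_{k,i}=\langle x_{k,i},\theta_k\rangle-y_{k,i}.$$
The output is the last iterate, and its excess risk is $\mathcal E(\theta_T)=\frac12\|\theta_T-\theta^\star\|_H^2$.

Let $c_0=\mathbb E\inf_n\frac1n\sum_{i\le n}G_i^2$ for i.i.d. standard normals $G_i$. The strong law gives $c_0\in(0,1]$. We fix a learning rate with $0<\eta\le c_0/(24\kappa\sum_jj^{-\beta})$, so that $\eta\operatorname{tr}H\le c_0/24$.

**Three classes of rules.**

- A *predetermined* rule fixes $T$ and all $B_k$ in advance.
- A *predictable* rule uses earlier batches to decide whether to take step $k$ and to choose $B_k$.
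- A *sequential* rule may also decide after each sample whether to close the current batch. Thus the ends of the batches are stopping times of the stream.

The last two classes may use independent randomness. A rule knows the budgets and $(s,\beta,\sigma,\kappa,\eta)$, but not $H$ or $\theta^\star$.

### 2.2 The Functional Scaling Law in Discrete Time

**Proposition 2.2.** Every predetermined rule with $T\ge1$ satisfies
$$\mathbb E\,\mathcal E(\theta_T)\asymp T^{-s}+\sum_{i=1}^T\frac{i^{-(2-1/\beta)}}{B_{T-i}}.$$

The first term is the risk of full-batch gradient descent, and the second is the gradient noise that survives to the end. The proof, in Appendix A.1, uses the fact that each batch gradient is unbiased. Sequential rules need not have this property.

## 3 Theoretical Analyses of Batch Size Rules

> *With $D$ samples, at most $K$ steps and batches of size at least $B$, how small can the choice of batch sizes make the final risk?*

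We require
$$\sum_{k<T}B_k\le D,\qquad T\le K,\qquad B_k\ge B\tag{1}$$
on every run, where $D,K,B$ are positive integers. Since $T\le D/B$ in any case, we assume $KB\le D$.

Let $\mathcal E^{\rm det}$, $\mathcal E^{\rm pred}$ and $\mathcal E^{\rm seq}$ denote $\inf\sup\mathbb E\,\mathcal E(\theta_T)$. The infimum is over rules in the respective class that obey (1). The supremum is over all $(H,\theta^\star)$ satisfying Assumption 2.1. Wang et al. (2026a) solve the continuous-time version of $\mathcal E^{\rm det}$ with $B$ fixed and no step limit.

### 3.1 Optimal Scheduling without Shape Constraints

**Theorem 3.1 (Optimal batch size rules).** The following hold uniformly over $KB\le D$.

**(i) Predetermined and predictable rules.** For every $s>0$,
$$\mathcal E^{\rm det}\asymp\mathcal E^{\rm pred}\asymp R_D+K^{-s}.$$

**(ii) Sequential rules, $s<2$.**
$$\mathcal E^{\rm seq}\asymp R_D+K^{-s\beta}+\min\Big\{K^{-s},\ \big(B/K^2\big)^{\frac{s}{2-s}}\Big\}.$$

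**(iii) Sequential rules, $s\ge2$.** Let $\Lambda=\log(eK)$ if $s=2$, and $\Lambda=1$ if $s>2$. There are constants $c,C$ such that
$$\mathcal E^{\rm seq}\asymp\begin{cases}R_D+\Lambda K^{-(s+2\beta-2)},&B\le cK^s/\Lambda,\\ R_D+K^{-s},&B\ge CK^s.\end{cases}$$

Comparing the terms for fixed $B$ gives the following consequence.

**Corollary 3.2.** Fix $B$ and impose no step limit. The table gives the order of the optimal risk, and the order of the least number of steps that attains it up to a constant.

| Range of $s$ | Predetermined risk | Steps | Sequential risk | Steps |
|---|---|---|---|---|
| $s\le\frac23\gamma$ | $D^{-s}$ | $D$ | $D^{-\frac{2s}{2-s}}$ | $D$ |
| $\frac23\gamma\le s\le\gamma$ | $D^{-s}$ | $D$ | $R_D$ | $D^{\frac{\beta(1-s/2)}{1+s\beta}}$ |
| $\gamma\le s\le2\gamma$ | $R_D$ | $D^{\frac{\beta}{1+s\beta}}$ | $R_D$ | $D^{\frac{\beta(1-s/2)}{1+s\beta}}$ |
| $2\gamma\le s<2$ | $R_D$ | $D^{\frac{\beta}{1+s\beta}}$ | $R_D$ | $D^{\frac{1}{1+s\beta}}$ |
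| $s>2$ | $R_D$ | $D^{\frac{\beta}{1+s\beta}}$ | $R_D$ | $D^{\frac{s\beta}{(1+s\beta)(s+2\beta-2)}}$ |

At $s=2$, sequential rules attain $R_D$, and the least number of steps has order $D^{1/(1+2\beta)}(\log D)^{1/(2\beta)}$.

**Lower risk and fewer steps.** Wang et al. (2026a) illustrate their theorem on two tasks. For the hard task $(s,\beta)=(0.4,2)$, the risk improves from $D^{-2/5}$ to the minimax rate $D^{-4/9}$, and the number of steps falls from $D$ to $D^{8/9}$. For the easy task $(s,\beta)=(1,2)$, the number of steps falls from $D^{2/3}$ to $D^{1/3}$.

**A threshold in the batch size.** Sequential rules gain at most a constant factor once $B\gtrsim K^s$. For $s<2$, the gain fades continuously as $B$ approaches this level. For $s>2$, all of it is lost while $B$ changes by a constant factor.

### 3.2 Stage-Wise Optimal Scheduling

A *stage* is a run of consecutive steps with the same batch size. Let $\mathcal E^{(m)}$ be the optimal risk over predetermined rules that obey (1) and have at most $m$ stages. Both the batch sizes and the switching times are free. In contrast, Wang et al. (2026a, Theorem 3.2) optimize one switching time between two given batch sizes.

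**Theorem 3.3 (Optimal $m$-stage schedules).** Let $\beta_m=1+\gamma+\dots+\gamma^{m-1}=\beta(1-\gamma^m)$. Uniformly over $m\ge1$ and $KB\le D$,
$$\mathcal E^{(m)}\asymp D^{-\frac{s\beta_m}{1+s\beta_m}}+K^{-s}.$$

Fix $B$ and impose no step limit. If $s\ge\gamma$, the rate $R_D$ is attained exactly when $\gamma^m\log D=O(1)$, that is, when
$$m\ge\frac{\log\log D}{\log(1/\gamma)}-O(1).$$
If $s<\gamma$, the rate $D^{-s}$ is attained exactly when $\beta_m\ge1/(1-s)$. A bounded number of stages then suffices.

## 4 The Steering Effect

> *A test that closes or doubles the batch can push SGD in any one direction, by an amount comparable to the gradient noise in that direction.*

Here is an informal account of Theorem 3.1(ii). In the coordinates $\theta_j/\sqrt{\lambda_j}$, a batch of size $b$ adds noise of size $b^{-1/2}$ in every direction. Learning the modes with eigenvalues near $\mu$ means travelling a distance $\mu^{s/2-1}$. This requires $K/\sqrt B\gtrsim\mu^{s/2-1}$. There are $\mu^{-1/\beta}$ such modes, so the $K$ pushes outweigh the accumulated noise only if $K\gtrsim\mu^{-1/\beta}$. These two limits on the risk $\mu^s$ are the two new terms. The next two propositions make this precise.

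### 4.1 A Rule with One Test per Step

Write $H_\omega=H+\omega I$. The rule has a horizon $L$, a resolution $\mu$, and two constants $c_1,C_1$ fixed in the proof. Set
$$\ell=\begin{cases}\mu^{s-2},&s<2,\\ \log(eL),&s=2,\\ L^{2-s},&s>2,\end{cases}\qquad \nu=\sqrt{\mu^s/\ell},\qquad \bar b=\Big\lfloor\frac{D}{6\beta L}\Big\rfloor,\qquad\bar\Phi=C_1\mu^s.$$

**Pilot step.** Take one SGD step with batch size $n=L\bar b$. Let $\hat H$ be the empirical second moment of the features in this batch, and let $\hat{\mathcal R}$ be half its mean squared residual. Put $\hat H_\omega=\hat H+\omega I$ and $\hat A=I-\eta\hat H$. Compute the iterated ridge estimator $\hat\theta=\hat\theta_{l_*}$, where $l_*=\lfloor s/2\rfloor+1$ and
$$\hat\theta_0=0,\qquad \hat\theta_l=\arg\min_\theta\ \hat{\mathcal R}(\theta)+\tfrac\mu2\|\theta-\hat\theta_{l-1}\|^2 .$$
For this rule only, we renumber the iterates so that $\theta_0$ is the iterate after the pilot step.

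**Steering phase.** Define $\tau_k=\nu^{-2}(1-k/L)^{4\beta}$, $t_k=\max\{L^2,\tau_k\}$ and $\Delta_k=t_k-t_{k+1}$. Define operators backward in time by
$$M_L=(\hat H_\nu^{-1}+L^2\hat H)^{-1},\qquad M_k=\hat A^2M_{k+1}(I+\Delta_k\hat HM_{k+1})^{-1}.$$
At step $k=0,\dots,L-1$, put
$$b_k=\min\Big\{\bar b,\ \Big\lfloor\frac{c_1(L-k)^2}{\bar\Phi\tau_k}\Big\rfloor\Big\},\qquad u_k=\theta_k-\hat\theta,\qquad w_k=M_{k+1}\hat Au_k.$$
Read $b_k$ samples, and let $g^{(1)}$ be their mean gradient. Then choose
$$B_k=\begin{cases}b_k,&\text{if }\langle g^{(1)}-\hat Hu_k,\,w_k\rangle\ge0,\\ 2b_k,&\text{otherwise.}\end{cases}\tag{2}$$

**Growth phase.** Take $L$ more steps, with $B_{2L-i}=\lceil\bar b\,(L/i)^{1-1/(2\beta)}\rceil$ for $i=L,\dots,1$. This is the schedule of Wang et al. (2026a).

**Proposition 4.1 (What steering achieves).** There are constants $c_1,C_1$ and $C_*\ge3$ such that the following holds. Suppose
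$$R_D\le\mu^s\le L^{-s},\qquad \nu\ge C_*L^{-\beta},\qquad C_*\ell B\le L^2,\qquad C_*LB\le D.\tag{3}$$
Then the rule takes $2L+1$ steps, uses at most $D$ samples, has all batch sizes at least $B$, and satisfies $\mathbb E\,\mathcal E(\theta_{2L})\lesssim\mu^s$.

### 4.2 The Cost of Steering

We measure the noise that a rule injects by
$$Q=\mathbb E\sum_{k<T}B_k^{-2}\sum_{i\le B_k}r_{k,i}^2.$$

**Proposition 4.2 (Limits of steering).** Let $K$ exceed a sufficiently large constant. Consider any sequential rule with $T\le K$ and $B_k\ge B$, even one that knows $(H,\theta^\star)$. Its risk $\bar{\mathcal E}=\mathbb E\,\mathcal E(\theta_T)$ satisfies
$$Q\lesssim K/B,\qquad \bar{\mathcal E}\gtrsim K^{-s\beta}+K^{1-2\beta}Q.\tag{4}$$
Moreover, for every $0<\mu\le1/K$,
$$S(\mu):=\sum_{j:\ \mu\le\lambda_j\le1/K}\frac{(\theta_j^\star)^2}{\lambda_j}\ \lesssim\ \mu^{-2}\bar{\mathcal E}+KQ.\tag{5}$$

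By (5), learning the slow modes requires a large $Q$. By (4), $Q$ is limited both by the minimal batch size and by the noise it leaves behind.

## 5 Conclusion

The rates of Wang et al. (2026a) remain optimal among all rules that choose a batch size before reading the batch. One test inside each batch improves the risk on hard tasks and the number of steps on easy tasks. Further tests do not improve the order of the risk in the ranges covered by Theorem 3.1.

The result describes the limits of batch size selection, and our rule is not meant as a cheap training method. It uses second-order information from the pilot batch, and its estimator $\hat\theta$ is already as accurate as the final iterate. Whether a rule based only on running gradient averages can obtain a polynomial gain is open. We also assume Gaussian features and a small constant learning rate. For $s\ge2$, we do not determine the risk in the window $cK^s/\Lambda<B<CK^s$.

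# Appendix A. Proofs

Write
$$e_k=\theta_k-\theta^\star,\qquad \rho_k^2=\sigma^2+\|e_k\|_H^2,\qquad A=I-\eta H,\qquad \mathcal K(i)=\eta^2\operatorname{tr}(H^2A^{2i}).$$
Let $\mathcal F_k$ be the information available before batch $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The event $\{k<T\}$ lies in $\mathcal F_k$. Given $\mathcal F_k$, the unread samples are i.i.d., and their residuals at $\theta_k$ have law $\mathcal N(0,\rho_k^2)$. We set $\theta_k=\theta_T$ for $k>T$.

Comparison with integrals gives, for $t\ge1$, $0<\omega\le1$ and fixed $a>s$,
$$\begin{gathered}\|A^t\theta^\star\|_H^2\asymp t^{-s},\qquad \mathcal K(t-1)\asymp t^{-(2-1/\beta)},\qquad \operatorname{tr}(HH_\omega^{-1})\lesssim\omega^{-1/\beta},\\ \sum_j\lambda_j(\theta_j^\star)^2\min\{1,(\omega/\lambda_j)^a\}\lesssim\omega^s.\end{gathered}\tag{6}$$
Also, $\sum_{i\ge0}\mathcal K(i)\le\eta\operatorname{tr}H\le1/24$.

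We use two classical inequalities for Hilbert-valued variables.

- Running means $\bar Z_n$ of i.i.d. variables form a reverse martingale, so Doob's inequality gives $\mathbb E\sup_n\|\bar Z_n\|^2\le4\,\mathbb E\|Z_1\|^2$.
- For martingale differences $d_l$ and $q\ge2$, Burkholder's inequality gives $\mathbb E\max_k\|\sum_{l\le k}d_l\|^q\le C_q\,\mathbb E(\sum_l\|d_l\|^2)^{q/2}$.

## A.1 Basic Estimates and Proof of Proposition 2.2

The first lemma adapts the potential argument of Cesa-Bianchi et al. (1996) to stopped batches.

**Lemma A.1 (Stability of every rule).** On $\{k<T\}$, let
$$I_k=\frac\eta{B_k}\sum_{i\le B_k}(y_{k,i}^2-r_{k,i}^2)+\eta^2\|g_k\|^2.$$
Then $\|\theta_{k+1}\|^2-\|\theta_k\|^2\le I_k$ and $\mathbb E_kI_k\le C-c\rho_k^2$. Consequently, $\mathbb E\sum_{k<\min(T,K)}\rho_k^2\lesssim K$ for every $K$.

*Proof.* The first claim follows from $2r\langle x,\theta_k\rangle=2r(r+y)\ge r^2-y^2$.

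For the second, bound each batch mean by its infimum or supremum over all batch lengths. The mean of $r^2$ has conditional expectation at least $c_0\rho_k^2$. By Doob's inequality, the mean of $y^2$ has conditional expectation at most $2(\mathbb Ey^4)^{1/2}\lesssim1$, and
$$\mathbb E_k\|g_k\|^2\le4\,\mathbb E_k[r^2\|x\|^2]\le12\rho_k^2\operatorname{tr}H.$$
Since $12\eta\operatorname{tr}H\le c_0/2$, the second claim follows. Summing over $k$ gives the third. ∎

**Lemma A.2 (Predetermined stretches).** Suppose that steps $k_0,\dots,k_1-1$ are always taken and have deterministic batch sizes. For $k_0\le k\le k_1$,
$$\mathbb E\|e_k\|_H^2=\mathbb E\|A^{k-k_0}e_{k_0}\|_H^2+\sum_{l=k_0}^{k-1}a_{k,l}\,\frac{\mathcal K(k-1-l)\,\mathbb E\rho_l^2}{B_l}$$
with $a_{k,l}\in[1,2]$. Moreover, $\mathbb E\rho_k^2\le2\,\mathbb E\rho_{k_0}^2$.

*Proof.* We have $e_{l+1}=Ae_l-\eta(g_l-He_l)$, and the last term is a martingale difference. By Wick's formula, $g_l$ has conditional covariance $(\rho_l^2H+He_le_l^\top H)/B_l$. This lies between $\rho_l^2H/B_l$ and $2\rho_l^2H/B_l$. Orthogonality of martingale differences gives the identity. The last bound follows by induction from $2\sum_i\mathcal K(i)\le1/2$. ∎

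For a predetermined rule, Lemma A.2 with $k_0=0$ gives $\mathbb E\rho_l^2\asymp1$. Proposition 2.2 now follows from (6). ∎

## A.2 Proof of Proposition 4.1 (Upper Bound)

The constants are chosen in this order: $p=4\beta(s\beta+1)$, then $b_0$ from Lemma A.4, then $c_1$, then $C_1$, and finally $C_*$.

Conditions (3) imply $C_*L^{-\beta}\le\nu\le\mu\le1/L$, so $L$ is large when $C_*$ is large. Since $n\asymp D$ and $\mu^s\ge R_D$,
$$L^{1/\beta}/n\le\mu^{-1/\beta}/n\lesssim\mu^s.\tag{7}$$

**Feasibility.** We have
$$\frac{c_1(L-k)^2}{\bar\Phi\tau_k}\ge\frac{c_1L^2}{C_1\ell}\ge\frac{c_1C_*B}{C_1},\qquad \bar b\ge\Big\lfloor\frac{C_*B}{6\beta}\Big\rfloor.$$
For large $C_*$, all batch sizes are therefore at least $\max\{B,b_0\}$. The three phases use at most $L\bar b$, $2L\bar b$ and $(2\beta+1)L\bar b$ samples. The total is at most $D$.

Let $\theta^\mu$ be the projection of $\theta^\star$ onto the modes with $\lambda_j\ge\mu$. Let $\zeta(\theta)=\nabla\hat{\mathcal R}(\theta)-H(\theta-\theta^\star)$.

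**Lemma A.3 (Pilot).** There is an event $\mathcal G$, determined by the pilot batch, with $\mathbb P(\mathcal G^c)\lesssim e^{-L^{1/\beta}}$. On $\mathcal G$,
$$-\tfrac12H_\nu\preceq\hat H-H\preceq\tfrac12H_\nu,\tag{8}$$
$$\|H_\mu^{-1/2}(\hat H-H)H_\mu^{-1/2}\|^2+\|\zeta(0)\|_{H_\mu^{-1}}^2+\|\hat\theta-\theta^\mu\|_{H_\mu}^2\lesssim\mu^s.\tag{9}$$

*Proof.* We use the following theorem of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the sample covariance of $n$ i.i.d. centered Gaussian vectors with covariance $\Sigma$ in a separable Hilbert space. Put $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{\sqrt{\mathbf r/n},\ \mathbf r/n,\ \sqrt{t/n},\ t/n\},$$
where $C$ is an absolute constant.

Apply it to $H_\nu^{-1/2}x$ with $t=\nu^{-1/\beta}\le L$. The deviation is $O(\bar b^{-1/2})$, which gives (8) for large $C_*$.

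Next let $\bar\theta_l=(I-(\mu H_\mu^{-1})^l)\theta^\star$ for $0\le l\le l_*$. The residual $r$ at $\bar\theta_l$ has variance $O(1)$. Apply the theorem to the Gaussian vector $(H_\mu^{-1/2}x,r)$ with $t=\mu^{-1/\beta}$. By (7), the upper-left block gives the first bound in (9). The off-diagonal block gives $\|\zeta(\bar\theta_l)\|^2_{H_\mu^{-1}}\lesssim\mu^s$, and $l=0$ is the second bound. Let $\mathcal G$ be the intersection of these $l_*+2$ events.

We have $H(\bar\theta_l-\theta^\star)+\mu(\bar\theta_l-\bar\theta_{l-1})=0$. Subtracting this from the optimality condition for $\hat\theta_l$ yields
$$\hat H_\mu(\hat\theta_l-\bar\theta_l)=\mu(\hat\theta_{l-1}-\bar\theta_{l-1})-\zeta(\bar\theta_l).$$
Hence $\|\hat\theta-\bar\theta_{l_*}\|_{\hat H_\mu}\le\sum_l\|\zeta(\bar\theta_l)\|_{\hat H_\mu^{-1}}$. By (8), we may replace $\hat H_\mu$ by $H_\mu$ on both sides at the cost of a constant.

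Finally, coordinate $j$ of $\bar\theta_{l_*}-\theta^\mu$ has size at most $(\mu/\lambda_j)^{l_*}|\theta_j^\star|$ if $\lambda_j\ge\mu$, and at most $l_*(\lambda_j/\mu)|\theta_j^\star|$ otherwise. Since $2l_*>s$, (6) gives $\|\bar\theta_{l_*}-\theta^\mu\|_{H_\mu}^2\lesssim\mu^s$. ∎

On $\mathcal G$ we thus have $0\preceq\hat A\preceq I$, and $\frac12H_\omega\preceq\hat H_\omega\preceq\frac32H_\omega$ for all $\omega\ge\nu$. We also have
$$\|\hat\theta-\theta^\star\|_H^2\lesssim\mu^s,\qquad \|\hat\theta\|_{H_\mu}\lesssim1,\qquad\|\theta_0\|\lesssim1,$$
where the last bound uses $\theta_0=\eta H\theta^\star-\eta\zeta(0)$.

In the steering phase, let $g^{(2)}$ be the mean gradient at $\theta_k$ of the $b_k$ samples that follow those defining $g^{(1)}$. Then $g_k$ equals either $g^{(1)}$ or $(g^{(1)}+g^{(2)})/2$. Put $\xi_k=g_k-He_k$. For any $\mathcal F_k$-measurable bounded operator $P$ and any fixed $q\ge2$,
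$$(\mathbb E_k\|P\xi_k\|^q)^{1/q}\le C_q\,\rho_k\sqrt{\operatorname{tr}(PHP^\top)/b_k}.\tag{10}$$
Indeed, $\|P\xi_k\|\le\sum_{a=1,2}\|P(g^{(a)}-He_k)\|$. Apply Burkholder's inequality to each of these two i.i.d. means. The $L^q$ norm of a single $|r|\|Px\|$ is at most $C_q\rho_k\sqrt{\operatorname{tr}(PHP^\top)}$, by Cauchy–Schwarz and Gaussian moment bounds.

**Lemma A.4 (Moments during steering).** There is a constant $b_0$ such that, if all $b_k\ge b_0$, then conditionally on any pilot batch,
$$\sum_{k\le L}\mathbb E\rho_k^{2p}\lesssim L\rho_0^{2p}.$$
Let $\Gamma_k=\rho_k^2+\mu\|\theta_k\|^2$. Conditionally on any pilot batch in $\mathcal G$,
$$\sum_{k<L}\mathbb E\Gamma_k^p\lesssim L,\qquad \mathbb P\Big(\sum_{k<L}\Gamma_k>CL\Big)\lesssim L^{-p/2}.$$

*Proof.* By (10) with $P$ of rank one, $\mathbb E_l\xi_l=H^{1/2}v_l$ with $\|v_l\|\lesssim\rho_l/\sqrt{b_0}$. Thus $H^{1/2}e_k=A^kH^{1/2}e_0-U_k-U_k'$, where
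$$U_k=\sum_{l<k}\eta HA^{k-1-l}v_l,\qquad U_k'=\sum_{l<k}\eta H^{1/2}A^{k-1-l}(\xi_l-\mathbb E_l\xi_l).$$

The bound on $U_k$ is an instance of discrete maximal regularity (Blunck, 2001), and we give a direct proof. The sequence $\pi_j(i)=\eta\lambda_j(1-\eta\lambda_j)^{i-1}$, $i\ge1$, is a nonincreasing probability distribution. It is therefore a mixture of uniform distributions on initial segments. For a nonnegative sequence $f$, let $f_l^*=\sup_{i\ge1}\frac1i(f_{l+1}+\dots+f_{l+i})$. Jensen's inequality in each coordinate gives
$$\sum_{k\le L}f_k\|U_k\|^2\le\sum_{l<L}\sum_jv_{l,j}^2\sum_{i\ge1}\pi_j(i)f_{l+i}\le\sum_{l<L}\|v_l\|^2f_l^*.$$
By the Hardy–Littlewood maximal inequality, $f\mapsto f^*$ is bounded on $\ell^{p/(p-1)}$. Duality yields
$$\sum_{k\le L}\|U_k\|^{2p}\lesssim b_0^{-p}\sum_{l<L}\rho_l^{2p}.$$

For $U_k'$, combine (10) with the inequalities of Burkholder, Minkowski and Jensen, using $\sum_i\mathcal K(i)\le1$. This gives
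$$\mathbb E\|U_k'\|^{2p}\lesssim b_0^{-p}\sum_{l<k}\mathcal K(k-1-l)\,\mathbb E\rho_l^{2p}.$$
The sum $\Xi=\sum_{k\le L}\mathbb E\rho_k^{2p}$ is finite by (10), and we have shown $\Xi\le CL\rho_0^{2p}+Cb_0^{-p}\Xi$. A large $b_0$ proves the first claim.

Now let $Z^*=\max_{k\le L}|\sum_{l<k}(I_l-\mathbb E_lI_l)|$. Since $\mathbb E_l|I_l|^p\lesssim\rho_l^{2p}$, on $\mathcal G$ Burkholder's inequality gives
$$\mathbb E(Z^*)^p\lesssim L^{p/2-1}\Xi\lesssim L^{p/2}.$$
By Lemma A.1, $\|\theta_k\|^2+c\sum_{l<k}\rho_l^2\le CL+Z^*$ for all $k\le L$. As $\mu\le1/L$, we get $\mu\|\theta_k\|^2\lesssim1+Z^*/L$ and $\sum_{k<L}\Gamma_k\lesssim L+Z^*$. The remaining claims follow, the last by Markov's inequality. ∎

**Lemma A.5 (The potential stays small).** Let $\Phi_k=\|u_k\|_{M_k}^2$. Conditionally on any pilot batch in $\mathcal G$,
$$\mathbb P\Big(\max_{k\le L}\Phi_k>\bar\Phi\Big)\lesssim L^{-p/(2\beta)}.$$

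*Proof.* Until the last line, hidden constants do not depend on $c_1$ or $C_1$.

*Step 1: bounds on the weights.* Put $\omega_k=t_k^{-1/2}\in[\nu,1/L]$. From the definitions, and because $\tau_{L-1}\le1$,
$$t_k\le2^{4\beta}t_{k+1},\qquad\Delta_k\le4\beta\tau_k/(L-k).$$
Every $M_k$ is a function of $\hat H$, so the following bounds reduce to scalar inequalities. Backward induction gives
$$M_k\preceq(\hat H_\nu^{-1}+t_k\hat H)^{-1}\preceq4\omega_k^2\hat H_{\omega_k}^{-1}.\tag{11}$$
For the second inequality, consider eigenvalues above and below $\omega_k$ separately.

Let $N_k=M_{k+1}(I+\Delta_k\hat HM_{k+1})^{-1}$, so that $\Phi_k=\|\hat Au_k\|_{N_k}^2$. Since $\hat HM_{k+1}\preceq t_{k+1}^{-1}I$, we have $M_{k+1}\preceq2^{4\beta}N_k$. Also $M_{k+1}-N_k\preceq\Delta_k\hat HM_{k+1}^2$. Therefore
$$\|\hat Au_k\|_{M_{k+1}}^2\lesssim\Phi_k,\qquad\|\hat Au_k\|_{M_{k+1}}^2\le\Phi_k+\Delta_k\|w_k\|_{\hat H}^2.\tag{12}$$

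The function $\omega\mapsto\omega^2/(\lambda+\omega)$ is increasing, and $\omega_{k+1}\asymp\omega_k$. By (11), $M_{k+1}\preceq C\omega^2\hat H_\omega^{-1}$ for every $\omega\ge\omega_k$. Together with (8) and (12), this gives
$$M_{k+1}\preceq C\omega^2H_\omega^{-1},\qquad \|w_k\|_{H_\omega}^2\lesssim\omega^2\Phi_k\qquad(\omega\ge\omega_k).\tag{13}$$
In particular, $\operatorname{tr}(M_{k+1}H)\lesssim\omega_k^{2-1/\beta}$. Using $\omega_k\le\min\{1/L,\tau_k^{-1/2}\}$,
$$\frac{\omega_k^{2-1/\beta}}{b_k}\le\frac{L^{1/\beta-2}}{\bar b}+\frac{2\bar\Phi\tau_k^{1/(2\beta)}}{c_1(L-k)^2}=\frac{L^{1/\beta}}{Ln}+\frac{2C_1\mu^s\nu^{-1/\beta}}{c_1L^2}\lesssim\frac{\mu^s}{L}.\tag{14}$$
The last step uses (7), the bound $\nu^{-1/\beta}\le C_*^{-1/\beta}L$, and the choice $C_*\ge(C_1/c_1)^\beta$.

*Step 2: the initial value.* Let $h=\lfloor L/2\rfloor$ and $|u|_*=\nu\|u\|_{\hat H_\nu^{-1}}$. Since $M_0\preceq\hat A^{2h}M_h$ and $\omega_h\asymp\nu$, (11) gives $\Phi_0\lesssim|\hat A^hu_0|_*^2$. The operator $\hat A$ is a contraction for $|\cdot|_*$, and
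$$|u|_*\lesssim\nu\|u\|_{H_\nu^{-1}}\le\mu\|u\|_{H_\mu^{-1}}\le\|u\|_{H_\mu}.$$

Write $u_0=a+(\theta^\mu-\hat\theta)-\eta\zeta(0)$, where $a=\eta H\theta^\star-\theta^\mu$. By (9), the last two terms have $|\cdot|_*$-norm $O(\mu^{s/2})$. The identity $\hat A^h-A^h=\eta\sum_{l<h}\hat A^{h-1-l}(H-\hat H)A^l$ and (9) give
$$|(\hat A^h-A^h)a|_*\lesssim L\mu\cdot\mu^{s/2}\|a\|_{H_\mu}\lesssim\mu^{s/2}.$$
Finally,
$$|A^ha|_*^2\lesssim\nu^2\sum_{\lambda_j\ge\mu}j^{-1}\lambda_j^{s-2}e^{-2\eta h\lambda_j}+\sum_{\lambda_j<\mu}\lambda_j(\theta_j^\star)^2\lesssim\nu^2\ell+\mu^s.$$
For $s=2$, this uses $\mu\ge L^{-\beta}$. Since $\nu^2\ell=\mu^s$, we conclude that $\Phi_0\lesssim\mu^s$.

*Step 3: the gain from the test.* Put
$$q_k=He_k-\hat Hu_k=H(\hat\theta-\theta^\star)+(H-\hat H)u_k.$$
By (9) and $\|u_k\|_{H_\mu}^2\lesssim\Gamma_k$, we have $\|q_k\|_{H_\mu^{-1}}^2\lesssim\mu^s\Gamma_k$. Then (13) with $\omega=1/L\ge\mu$ gives
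$$|\langle q_k,w_k\rangle|\lesssim\frac{\Phi_k+\mu^s\Gamma_k}{L},\qquad\|q_k\|_{M_{k+1}}^2\lesssim\frac{\mu^s\Gamma_k}{L^2}.\tag{15}$$

Given $\mathcal F_k$, the variables $Y_a=\langle g^{(a)}-\hat Hu_k,w_k\rangle$, $a=1,2$, are i.i.d. with mean $\langle q_k,w_k\rangle$. By (2), the variable $Y=\langle\xi_k+q_k,w_k\rangle$ equals $Y_1$ if $Y_1\ge0$, and $(Y_1+Y_2)/2$ otherwise. Hence
$$\mathbb E_kY=\tfrac14\mathbb E_k|Y_1|+\Big(\tfrac34+\tfrac12\mathbb P(Y_1<0\mid\mathcal F_k)\Big)\langle q_k,w_k\rangle.$$
Given also the features, $Y_1$ is Gaussian with standard deviation
$$\frac{\sigma}{b_k}\Big(\sum_{i\le b_k}\langle x_{k,i},w_k\rangle^2\Big)^{1/2}\ge\frac{\sigma}{b_k^{3/2}}\sum_{i\le b_k}|\langle x_{k,i},w_k\rangle|.$$
The mean absolute value of a Gaussian is at least $\sqrt{2/\pi}$ times its standard deviation. Thus
$$\mathbb E_kY\ge\frac{\sigma\|w_k\|_H}{2\pi\sqrt{b_k}}-\tfrac54|\langle q_k,w_k\rangle|.\tag{16}$$

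*Step 4: the drift.* Since $u_{k+1}=\hat Au_k-\eta(\xi_k+q_k)$,
$$\Phi_{k+1}=\|\hat Au_k\|_{M_{k+1}}^2-2\eta Y+\eta^2\|\xi_k+q_k\|_{M_{k+1}}^2.\tag{17}$$
By (8), $\|w_k\|_{\hat H}^2\le\frac32\|w_k\|_H^2+\frac\nu2\|w_k\|^2$. By (13) with $\omega=\omega_k$,
$$\Delta_k\nu\|w_k\|^2\lesssim\frac{\nu\sqrt{\tau_k}}{L-k}\Phi_k\le\frac{\Phi_k}L.$$
On $\{\Phi_k\le\bar\Phi\}$, the same bound also gives
$$\Delta_k\|w_k\|_H\lesssim\frac{\sqrt{\tau_k\bar\Phi}}{L-k}\le\sqrt{c_1/b_k}.$$
Choose $c_1$ so small that on this event $\frac32\Delta_k\|w_k\|_H^2\le\eta\sigma\|w_k\|_H/(\pi\sqrt{b_k})$. The gain (16) then cancels this part of the growth in (12).

By (10), (14) and (15), the last term of (17) has conditional $L^p$ norm $O(\mu^s\Gamma_k/L)$. Altogether,
$$\mathbb E_k\Phi_{k+1}\le(1+C/L)\Phi_k+C\mu^s\Gamma_k/L\qquad\text{on }\{\Phi_k\le\bar\Phi\}.\tag{18}$$

*Step 5: fluctuations.* Let $d_k=(\Phi_{k+1}-\mathbb E_k\Phi_{k+1})\mathbf 1\{\Phi_k\le\bar\Phi\}$. On $\{\Phi_k\le\bar\Phi\}$, (13) and (14) give
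$$\|w_k\|_H^2/b_k\lesssim\bar\Phi\,\omega_k^{1/\beta}\mu^s/L\le\bar\Phi^2L^{-1-1/\beta},$$
where we take $C_1\ge1$. By (10), (15) and (17),
$$(\mathbb E_k|d_k|^p)^{1/p}\lesssim\bar\Phi\,\Gamma_kL^{-1/2-1/(2\beta)}.$$
Let $d^*=\max_{k\le L}|\sum_{l<k}(1+C/L)^{-l-1}d_l|$, with $C$ from (18). Burkholder's inequality and Lemma A.4 give
$$\mathbb E(d^*)^p\lesssim L^{p/2-1}\sum_{l<L}\mathbb E|d_l|^p\lesssim\bar\Phi^pL^{-p/(2\beta)}.$$

If $\Phi_0,\dots,\Phi_{k-1}\le\bar\Phi$, iterating (18) yields
$$\Phi_k\le e^C\Big(\Phi_0+\frac{C\mu^s}{L}\sum_{l<L}\Gamma_l+d^*\Big).$$
Consider the event where $d^*\le\mu^s$ and $\sum_l\Gamma_l$ obeys the bound in Lemma A.4. There the right side is at most $C'\mu^s$, with $C'$ independent of $C_1$. Take $C_1=\max\{1,C'\}$. By induction, $\Phi_k\le\bar\Phi$ for all $k\le L$ on this event. Its complement has probability $O(L^{-p/(2\beta)})$. ∎

*Proof of Proposition 4.1.* On $\mathcal G$, we have $M_L^{-1}\preceq2(H_\nu^{-1}+L^2H_\nu)$. Since $\nu\le1/L$,
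$$\lambda_j(1-\eta\lambda_j)^{2L}\big((\lambda_j+\nu)^{-1}+L^2(\lambda_j+\nu)\big)\lesssim1.$$
Hence $HA^{2L}\preceq CM_L$. On $\mathcal G\cap\{\Phi_L\le\bar\Phi\}$, it follows that
$$\|A^Le_L\|_H^2\lesssim\Phi_L+\|\hat\theta-\theta^\star\|_H^2\lesssim\mu^s.$$

The complement of this event has probability $O(L^{-p/(2\beta)})$. Since $\theta_0$ is $\eta$ times a mean of the vectors $y_ix_i$, we have $\mathbb E\rho_0^{2p}\lesssim1$. Lemma A.4 then gives $\mathbb E\rho_L^4\lesssim L$. By Cauchy–Schwarz, the complement contributes at most a constant times
$$L^{1/2-p/(4\beta)}\le L^{-s\beta}\le\mu^s.$$
Thus $\mathbb E\|A^Le_L\|_H^2\lesssim\mu^s$.

Applying Lemma A.2 to the growth phase gives
$$\mathbb E\|e_{2L}\|_H^2\lesssim\mu^s+\frac{L^{1/\beta}}n\cdot\frac1L\sum_{i=1}^L(L/i)^{1-1/(2\beta)}\,\mathbb E\rho_{2L-i}^2.$$
By Lemma A.1, $\sum_{k<2L}\mathbb E\rho_k^2\lesssim L$. The terms with $i>L/2$ therefore sum to $O(L)$. The same bound provides an index $k_0\in[L,3L/2]$ with $\mathbb E\rho_{k_0}^2\lesssim1$, and Lemma A.2 extends this to all later indices. So the terms with $i\le L/2$ also sum to $O(L)$. Now (7) completes the proof. ∎

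## A.3 Proof of Proposition 4.2 (Lower Bound)

Fix an iterate with error $e$. Put $h=H^{1/2}e$ and $\rho^2=\sigma^2+\|h\|^2$. Write the fresh features as $x_i=H^{1/2}z_i$, where $z_i$ has independent standard normal coordinates, and let $r_i$ be their residuals. Gaussian regression gives
$$z_i=hr_i/\rho^2+z_i^\perp,$$
where $z_i^\perp$ is independent of $r_i$ and has covariance $I-hh^\top/\rho^2$. Define
$$W_n=\sum_{i\le n}r_i^2,\qquad\alpha_n=\frac{W_n}{n\rho^2},\qquad V_n=\frac{W_n}{n^2},\qquad\psi_n=\frac1n\sum_{i\le n}r_iz_i^\perp.$$
The mean gradient of the first $n$ samples is $\alpha_nHe+H^{1/2}\psi_n$. Doob's inequality gives $\mathbb E\sup_n\alpha_n^2\le12$, and so $\mathbb E\sup_n\alpha_n\le4$.

**Lemma A.6 (Bias requires noise).** Let $N\ge1$ be any finite random index. Let $J$ be a set of $d$ coordinates, and let $\psi_{N,J}$ be the restriction of $\psi_N$ to $J$. With absolute constants,
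$$\|\mathbb E\psi_{N,J}\|\le C\sqrt{\mathbb EV_N},\qquad\mathbb E\|\psi_{N,J}\|^2\ge\frac d4\,\mathbb EV_N-C\rho^2e^{-cd}.$$

*Proof.* Take a unit vector $u$ supported on $J$, and put $S_n=n\langle\psi_n,u\rangle$. Given all the residuals, $S_n$ is a sum of independent centered Gaussians with total variance at most $W_n$.

Partition the positive integers into the singletons $\{1\},\dots,\{7\}$ and the blocks $[2^j,2^{j+1})$, $j\ge3$. For any $a>0$,
$$|S_N|/N\le aV_N+\sum_IF_I,\qquad F_I=\max_{n\in I}\big(|S_n|/n-aV_n\big)_+,$$
where $I$ runs over the blocks. Let $n_1\le n_2\le2n_1$ be the endpoints of $I$, and put $x_I=\rho/\sqrt{n_1}$.

Doob's inequality gives $\mathbb EF_I\lesssim x_I$. For a second bound, use $(x-y)_+\le x^{5/2}y^{-3/2}$ and apply Doob's inequality conditionally on the residuals:
$$\mathbb EF_I\lesssim a^{-3/2}n_1^{1/2}\,\mathbb E\big[W_{n_2}^{5/4}W_{n_1}^{-3/2}\big]\lesssim a^{-3/2}x_I^{-1/2}.$$
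For singletons, the last step uses $\mathbb E(\chi_1^2)^{-1/4}<\infty$. For the other blocks, it uses Cauchy–Schwarz and $\mathbb E(\chi_n^2)^{-3}\lesssim n^{-3}$ for $n\ge8$.

Apart from the seven singletons, the $x_I$ form a geometric sequence. Hence $\sum_I\min\{x_I,a^{-3/2}x_I^{-1/2}\}\lesssim1/a$. Choosing $a=(\mathbb EV_N)^{-1/2}$ proves the first claim.

For the second claim, note that $z_i^\perp$ is standard Gaussian on the subspace of vectors supported on $J$ and orthogonal to $h$. This subspace has dimension at least $d-1$. Given the residuals, the event $E_n=\{\|\psi_{n,J}\|^2<dV_n/4\}$ therefore has probability at most
$$\delta=\mathbb P(\chi_{d-1}^2<d/4)\le Ce^{-c'd}.$$
For any integer $n_0\ge1$,
$$\mathbb E[V_N\mathbf 1_{E_N}]\le\delta\sum_{n\le n_0}\mathbb EV_n+\mathbb E\sup_{n>n_0}V_n\le\rho^2(\delta n_0+4/n_0).$$
Take $n_0=\lceil\delta^{-1/2}\rceil$ and use $\|\psi_{N,J}\|^2\ge\frac d4V_N(1-\mathbf 1_{E_N})$. ∎

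*Proof of Proposition 4.2.* Apply this notation at step $k$, conditionally on $\mathcal F_k$, with $N=B_k$. Call the stopped quantities $\alpha^{(k)},V^{(k)},\psi^{(k)}$, and set them to zero for $k\ge T$. Let $v_k=\mathbb E_kV^{(k)}$, so that $Q=\sum_{k<K}\mathbb Ev_k$.

We have $v_k\le4\rho_k^2\mathbf 1\{k<T\}/B$. Lemma A.1 then gives $Q\lesssim K/B$.

For a finite set $J$, the vector $X_k=(e_{k,j}/\sqrt{\lambda_j})_{j\in J}$ obeys
$$X_{k+1}=X_k-\eta\big(\alpha^{(k)}HX_k+\psi_J^{(k)}\big).\tag{19}$$

*The noise bound.* Take $J=\{K+1,\dots,2K\}$, on which $\lambda_j\lesssim1/K$. Expand the square in (19), use $\|a+b\|^2\ge\frac12\|b\|^2-\|a\|^2$, and apply Lemma A.6:
$$\mathbb E_k\|X_{k+1}\|^2\ge\Big(1-\frac CK\Big)\|X_k\|^2-C\|X_k\|\sqrt{v_k}+\frac{\eta^2K}8v_k-Ce^{-cK}\rho_k^2\mathbf 1\{k<T\}.$$
The cross term satisfies $C\|X_k\|\sqrt{v_k}\le\eta^2Kv_k/16+C'\|X_k\|^2/K$. Iterating for $K$ steps and using Lemma A.1,
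$$\mathbb E\|X_K\|^2\ge c\big(\|X_0\|^2+KQ\big)-CKe^{-cK}.$$
Here $\|X_0\|^2\asymp K^{2\beta-s\beta}$, which absorbs the last term for large $K$. Since $\bar{\mathcal E}\gtrsim K^{-2\beta}\mathbb E\|X_K\|^2$, this proves (4).

*The distance bound.* Take $J=\{j:\mu\le\lambda_j\le1/K\}$, so that $\|X_0\|^2=S(\mu)$. On these coordinates define
$$\Pi_k=\prod_{l<k}\big(I-\eta\,\mathbb E_l[\alpha^{(l)}]H\big)^{-1}.$$
The operator $\Pi_{k+1}$ is $\mathcal F_k$-measurable. Since $\eta\lambda_j\mathbb E_l\alpha^{(l)}\le\min\{1/6,4\eta/K\}$, we have $\|\Pi_k\|\lesssim1$ for $k\le K$. By (19),
$$\mathbb E_k[\Pi_{k+1}X_{k+1}]=\Pi_kX_k-\eta\Pi_{k+1}\mathbb E_k\psi_J^{(k)}.$$
Take expectations, sum over $k$, and apply Lemma A.6:
$$\|X_0\|\lesssim\mathbb E\|X_K\|+\sum_{k<K}\mathbb E\sqrt{v_k}\le\mu^{-1}\sqrt{2\bar{\mathcal E}}+\sqrt{KQ}.$$
Squaring gives (5). ∎

## A.4 Proof of Theorem 3.1 (Rules without Shape Constraints)

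**The statistical term.** Fix $\lambda_j=j^{-\beta}$ and $\sqrt{\lambda_j}\theta_j^\star=\pm j^{-(1+s\beta)/2}$, with independent uniform signs. The output of any rule is a randomized function of the first $D$ samples.

The two laws of these samples that differ only in sign $j$ have Kullback–Leibler divergence $2Dj^{-1-s\beta}/\sigma^2$. This is at most $1/2$ for $j\ge CD^{1/(1+s\beta)}$. By Pinsker's inequality, any estimate of such a sign is wrong with probability at least $1/4$. Summing $j^{-1-s\beta}$ over these $j$ gives $\mathcal E^{\rm seq}\gtrsim R_D$. This is Assouad's argument, and it also covers the two smaller classes.

**Part (i).** The upper bound follows from Theorem 3.3, proved independently below, by letting $m\to\infty$.

Under a predictable rule, $(1-\eta\lambda_j)^{-\min(k,T)}e_{k,j}$ is a martingale. Hence $\mathbb E|e_{K,j}|\ge(1-\eta\lambda_j)^K|\theta_j^\star|$. It follows that
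$$\mathbb E\|e_K\|_H^2\ge\|A^K\theta^\star\|_H^2\gtrsim K^{-s}.$$

**Bounded $K$.** A rule with at most $K$ steps also satisfies every larger step limit. So (4) gives $\mathcal E^{\rm seq}\asymp1$ when $K$ is bounded by a constant, which agrees with (ii) and (iii). From now on, $K$ is large.

**Lower bounds in (ii) and (iii).** Proposition 4.2 gives $\bar{\mathcal E}\gtrsim K^{-s\beta}$ and
$$S(\mu)\lesssim\mu^{-2}\bar{\mathcal E}+\min\{K^{2\beta}\bar{\mathcal E},\ K^2/B\}.\tag{20}$$
We have $(\theta_j^\star)^2/\lambda_j\asymp j^{-1}\lambda_j^{s-2}$. Hence there is a constant $c_2\le1$ such that $S(\mu)\gtrsim\mu^{s-2}$ for all $\mu\le c_2/K$.

- Let $s<2$, and take $\mu=c\min\{1/K,(B/K^2)^{1/(2-s)}\}$ with $c$ small. Then $\mu^{s-2}\ge c^{s-2}K^2/B$, so the left side of (20) absorbs the term $K^2/B$. This leaves $\bar{\mathcal E}\gtrsim\mu^s$.
- Let $s\ge2$, and take $\mu=c_2/K$. Then (20) gives $\bar{\mathcal E}\gtrsim K^{2-s-2\beta}$. If $B\ge CK^s$ with $C$ large, the term $K^2/B$ is absorbed, and $\bar{\mathcal E}\gtrsim K^{-s}$.
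- Let $s=2$, and take $\mu=K^{-\beta}$. Then $S(\mu)\gtrsim\log K$, so $\bar{\mathcal E}\gtrsim K^{-2\beta}\log K$.

**Upper bounds in (ii) and (iii).** Part (i) always gives $\mathcal E^{\rm seq}\lesssim R_D+K^{-s}$. Put $L=\lfloor K/C_*\rfloor$, so that $2L+1\le K$ and $C_*LB\le D$. Choose $\mu$ as follows.

- If $s<2$, let $\mu=\max\{R_D^{1/s},\ C_*L^{-\beta},\ (C_*B/L^2)^{1/(2-s)}\}$. Here $\nu=\mu$.
- If $s\ge2$ and $B\le cK^s/\Lambda$ with $c$ small, let $\mu^s=\max\{R_D,\ C_*^2\ell L^{-2\beta}\}$. Here $\ell$ does not depend on $\mu$.

In both cases, all conditions in (3) hold except possibly $\mu\le1/L$. If that condition holds, Proposition 4.1 gives $\mathcal E^{\rm seq}\lesssim\mu^s$. If it fails, then $R_D+K^{-s}\lesssim\mu^s$. Thus
$$\mathcal E^{\rm seq}\lesssim\min\{\mu^s,\ R_D+K^{-s}\},$$
which gives the stated bounds. ∎

## A.5 Proof of Theorem 3.3 (Stage-Wise Schedules)

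Since $2-1/\beta=1+\gamma$, Proposition 2.2 shows that the risk has order $T^{-s}+V$, where
$$V=\sum_{i=1}^Ti^{-1-\gamma}/B_{T-i}.$$
A rule with $T=0$ has risk of order one.

**Lower bound.** Count steps backward from the end, and let $0=i_0<i_1<\dots<i_{m'}=T$ be the stage boundaries, where $m'\le m$. Stage $l$ has batch size at most $D/(i_l-i_{l-1})$. Put $G=8DV$. By Cauchy–Schwarz,
$$DV\ge\Big(\sum_{i\le T}i^{-(1+\gamma)/2}\Big)^2\ge T^{1-\gamma},$$
so $G\ge1$. The term $i=1$ of $V$ gives $i_1\le G$. We claim that $i_l\le Gi_{l-1}^\gamma$ for $l\ge2$.

- If $i_l<2i_{l-1}$, then $i_l\le2T^{1-\gamma}i_{l-1}^\gamma\le Gi_{l-1}^\gamma$.
- If $i_l\ge2i_{l-1}$, the batch size in stage $l$ is at most $2D/i_l$. The terms with $i_{l-1}<i\le2i_{l-1}$ then give $V\ge i_li_{l-1}^{-\gamma}/(8D)$.

Iterating the claim gives $T\le G^{\beta_m}$. The risk is therefore at least of order
$$T^{-s}+T^{1/\beta_m}/D\ge D^{-s\beta_m/(1+s\beta_m)}.$$
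Also $T^{-s}\ge K^{-s}$.

**Upper bound.** The case $K=1$ is trivial. For $K\ge2$, put
$$T=\big\lfloor\min\{K/2,\ D^{\beta_m/(1+s\beta_m)}\}\big\rfloor,\qquad G=4^{\sum_{l\ge0}l\gamma^l}\,T^{1/\beta_m}.$$
Define $a_m=1$ and $a_l=4^{-l}Ga_{l+1}^\gamma$ for $l=m-1,\dots,0$. Then $a_0=G^{\beta_m}4^{-\sum_{l<m}l\gamma^l}\ge T$.

Assign each $i\in\{1,\dots,T\}$ to the largest $l\le m-1$ with $a_l\ge i$. The indices assigned to $l$ form an interval $J_l\subseteq[a_{l+1},a_l]$, which may be empty. For $i\in J_l$, set
$$B_{T-i}=B+\big\lfloor 2^{-l}D/(4a_l)\big\rfloor.$$
This schedule has at most $m$ stages and uses at most $TB+\sum_l2^{-l}D/4\le D$ samples. Since $\sum_{i\in J_l}i^{-1-\gamma}\lesssim a_{l+1}^{-\gamma}$,
$$V\lesssim\sum_{l<m}\frac{2^la_la_{l+1}^{-\gamma}}D=\frac GD\sum_{l<m}2^{-l}\lesssim\frac{T^{1/\beta_m}}D.$$
No constant here depends on $m$. Substituting the value of $T$ completes the proof. ∎
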